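\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Gap to Erasure Capacity of a Binary Deletion Channel with Known Labels, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $2K$-ary deletion channel consists of $K$ binary deletion channels and a sequence of labels that says which of them each symbol uses. Rahmati and Duman used this decomposition to bound its capacity from above. We ask what the labels are worth when they carry no data. The label sequence is chosen in advance and is known at both ends, so it can only help the receiver to locate the deletions. For i.i.d.\ deletions with probability $d$, let $G_K(d)$ be the gap between the binary erasure capacity $1-d$ and the capacity under the best label sequence. We prove that $G_K(d)$ is within absolute constant factors of $\frac{1-d}{K}\ln(1+Kd^K)\log\frac2d$ for all $K\ge1$ and all $0<d<1$. We also find the leading constant in two regimes. As $d\to0$, the gap is asymptotic to $d^K\log(1/d)$, and numbering the symbols modulo $K$ gives a gap that is asymptotically $K$ times larger. As $K\to\infty$, we determine $G_K(d)/(1-d)$ to within $O(\ln\ln K/K)$, uniformly in $d$. Its supremum over $d$ is asymptotic to $(\ln K)/(2K)$ bits.
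\end{abstract}

\section{Introduction}

A deletion channel drops each symbol independently with probability $d$ and does not report which symbols were dropped. If a genie supplies their positions, the result is an erasure channel. Packet networks imitate this genie by attaching to each packet a label from a finite set, usually a sequence number modulo $K$.

The same structure appears in the proof by Rahmati and Duman~\cite{rd13} of the inequality $C_{2K}(d)\le C_2(d)+(1-d)\log K$, where $C_q(d)$ is the capacity of the $q$-ary deletion channel. They split each $2K$-ary symbol into a bit and a label that names one of $K$ binary subchannels. The subchannels by themselves convey at most $C_2(d)$ bits per symbol, and the received label sequence adds a term $I_F$. This term has two sources: the labels carry data, and they reveal where deletions occurred.

In this paper we isolate the second source. We fix the label sequence in advance, call it the \emph{schedule}, and put data only in the bits. Let $C^{(K)}(d)$ be the capacity under the best schedule. Thus $C^{(1)}(d)=C_2(d)$ and $C^{(K)}(d)\le1-d$. How well can $K$ labels replace the genie, and is counting modulo $K$ the best way to use them?

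Our main result is that
\[
(1-d)-C^{(K)}(d)\ \asymp\ \frac{1-d}{K}\,\ln\!\left(1+Kd^K\right)\log\frac2d
\]
for all $K\ge1$ and $0<d<1$, with absolute constants. The converse covers every schedule and every distribution of the bits. As $d\to0$ the gap is asymptotic to $d^K\log(1/d)$. This is attained by a cyclic schedule disturbed by rare swaps, while the undisturbed cyclic schedule loses a factor $K$. For large $K$ we obtain an explicit piecewise quadratic law for the gap when $1-d$ is below $(\ln K)/K$.

Section~\ref{sec:prev} reviews related work. Section~\ref{sec:prelim} defines the channel and records three basic inequalities. Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:impl} compares the best schedules with cyclic and random ones and gives further consequences, and Section~\ref{sec:concl} concludes.

\section{Previous Works}\label{sec:prev}

Dobrushin~\cite{dobrushin} proved the coding theorem for channels with synchronization errors; see~\cite{cr} for a survey. For the binary channel, $1-d-C_2(d)\sim d\log(1/d)$ as $d\to0$~\cite{kms,km}, and further terms are known~\cite{km}. The case $K=1$ of our results is therefore not new. Recent bounds on $C_2(d)$ appear in~\cite{papa,soysal}. In particular, Soysal~\cite{soysal} proves $C_2(d)\le(1-d)/4$ for $d\ge0.65$.

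For non-binary channels, Diggavi and Grossglauser~\cite{dg} derived achievable rates, motivated by packet transmission without sequence numbers. Further bounds are given in~\cite{rd13,rd15,mercier,tnb}. In these capacity bounds the whole symbol carries data.

The use of a known sequence for synchronization is the idea behind the watermark codes of Davey and MacKay~\cite{dm}. The work closest to our model is that of Yazdani and Ardakani~\cite{ya}, who reserve part of each non-binary symbol for a known watermark and estimate achievable rates by simulation. The half-marker codes of~\cite{hd} also reserve part of a symbol. For adversarial errors, Haeupler and Shahrasbi~\cite{hs} attach a synchronization string to the data, and come within $\epsilon$ of erasure performance with a label alphabet of size polynomial in $1/\epsilon$. For i.i.d.\ deletions and general $K$, we know of no earlier converse over all label sequences, and no earlier determination of the order of the gap.

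Several of our tools are borrowed. The converse gives side information to the receiver, as in~\cite{fd}. Our schedules are generated by a queue, and when only its first two entries are used this is Pansiot's binary encoding of words in which any $K-1$ consecutive letters are distinct~\cite{pansiot}. Repeating symbols when $d$ is close to one is a familiar device; see~\cite{md}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $0<d<1$, $p=1-d$ and $L=\log(1/d)$. The symbol $\log$ has base two, entropies are in bits, $H_b$ is the binary entropy function, and $[N]=\{1,\dots,N\}$. The constants implied by $O(\cdot)$ and $\asymp$ are absolute.

\subsection{Channel Model}

A schedule is a fixed word $f\in[K]^N$, known at both ends. The input is a random word $X\in\{0,1\}^N$. Each position survives with probability $p$, independently of the other positions and of $X$. Let $S=\{s_1<\dots<s_M\}$ be the set of survivors, with $s_0=0$ and $s_{M+1}=N+1$. The output is $Y=(F,B)$, where
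\[
F=(f_{s_1},\dots,f_{s_M}),\qquad B=(X_{s_1},\dots,X_{s_M}).
\]
The words $f$ and $F$ are the vectors $F_x$ and $F_y$ of~\cite{rd13}. Define
\begin{equation}\label{eq:cap}
C^{(K)}(d)=\lim_{N\to\infty}\frac1N\max_{f}\max_{P(X)}I(X;Y),\qquad G_K(d)=p-C^{(K)}(d).
\end{equation}
The schedule may depend on $d$. Revealing the boundary between the outputs of two input blocks shows that the maximum is subadditive in $N$. Hence the limit exists and equals the infimum.

This is also the operational capacity. The converse is Fano's inequality. For achievability, repeat a schedule of length $n$ periodically and apply Dobrushin's theorem to blocks of $n$ bits. Not knowing the block boundaries costs at most $\log(n+1)$ bits per block.

\subsubsection*{Three Bounds on the Loss}
Define the \emph{loss} of a pair $(f,X)$ as $\Delta=p-I(X;Y)/N$. For each $N$, a maximizing pair in~\eqref{eq:cap} has $\Delta\le G_K(d)$, and its loss tends to $G_K(d)$ as $N\to\infty$.

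Since $F$ is independent of $X$, we have $I(X;Y)=H(B|F)-H(B|X,F)$. Moreover $H(B|F)\le Np$, with equality for uniform $X$, and $B$ is a function of $(X,S)$. Therefore
\begin{equation}\label{eq:ach}
N\Delta\le H(S|F)\qquad\text{if $X$ is uniform.}
\end{equation}
Revealing $S$ to the receiver gives, for every $X$,
\begin{equation}\label{eq:erasure}
N\Delta\ge Np-H(B|S).
\end{equation}
Finally, $N\Delta\ge H(B|X,F)$ for every $X$. Let $n\ge1$, and for each $t\ge0$ let $T_t$ be a function of $S$ that determines the first $t$ survivors (all of them if $M<t$). Then $(X,T_t)$ determines the first $t$ letters of $B$. Apply the chain rule to $B$ in blocks of length $n$, and average over the $n$ possible alignments of the blocks. This gives
\begin{equation}\label{eq:window}
N\Delta\ge\frac1n\sum_{t\ge0}H\!\left(B_{t+1},\dots,B_{t+n}\,\middle|\,X,F,T_t\right),
\end{equation}
where letters with index larger than $M$ are omitted.

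\subsection{Discussion on Cyclic Numbering}

The following picture motivates the proofs but is not used in them. Labels recur after $K$ steps on average, so a burst of about $K$ deletions can go unlocated. Such bursts occur at a rate of about $d^K$ when $d$ is small. Under the cyclic schedule a burst of length $K$ could lie anywhere, and describing its position takes about $\log(1/d^K)=KL$ bits.

Swapping two neighbouring labels at rate $\eta$ confines the burst to a stretch of length about $1/\eta$. However, each swap makes a label recur after only $K-1$ steps. The total cost is roughly $d^K\log(1/\eta)+\eta d^{K-1}$, which suggests $\eta\asymp d$. When $d^K$ is not small, one can make the bursts rarer by sending each symbol several times.

\section{Matching Bounds on $G_K(d)$}\label{sec:main}

\begin{theorem}\label{thm:order}
There are absolute constants $c_1,c_2>0$ such that, for all $K\ge1$ and $0<d<1$,
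\[
c_1\le\frac{G_K(d)}{\frac{1-d}{K}\ln(1+Kd^K)\log\frac2d}\le c_2 .
\]
\end{theorem}

\begin{theorem}\label{thm:small}
There are absolute constants $d_0,c_3>0$ such that, for all $K\ge1$ and $0<d\le d_0$,
\[
d^K\left(L-3\log L-c_3\right)\le G_K(d)\le d^K(L+45),\qquad L=\log(1/d).
\]
\end{theorem}

For $\lambda>0$ put
\[
\Phi(\lambda)=\lambda\sum_{j\ge1}(1-j\lambda)^+ .
\]
This function is piecewise quadratic and vanishes for $\lambda\ge1$. It is a lower Riemann sum for $\int_0^1(1-x)\,dx$, so $\Phi\le1/2$ and $\Phi(\lambda)\to1/2$ as $\lambda\to0$. For $\lambda\le1$ the sum has at most $1/\lambda$ nonzero terms, so $\Phi(\lambda)\le1-\lambda$.

\begin{theorem}\label{thm:large}
As $K\to\infty$, uniformly in $0<d<1$,
\[
\frac{G_K(d)}{1-d}=\frac{\ln K}{K}\,\Phi\!\left(\frac{(1-d)K}{\ln K}\right)+O\!\left(\frac{\ln\ln K}{K}\right).
\]
\end{theorem}

We write $g=G_K(d)/p$. Lemmas~\ref{lem:pairs} and~\ref{lem:slips} bound the loss from below. Lemma~\ref{lem:ladder} bounds $H(S|F)$ for an arbitrary schedule, and Lemmas~\ref{lem:uniform}--\ref{lem:repeat} construct good schedules.

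Let $\pi(i)$ be the next position after $i$ that has the label $f_i$. The iterate $\pi^j(i)$ is defined for all but at most $jK$ positions, and sums involving it run over the positions where it is defined. For each label, the intervals $[i,\pi^j(i))$ cover any point at most $j$ times. Hence
\begin{equation}\label{eq:return}
\sum_i\left(\pi^j(i)-i\right)\le jKN .
\end{equation}
Put $e_{ij}=P(X_i\ne X_{\pi^j(i)})$. The first lemma says that two bits with the same label cause confusion if they differ, and redundancy if they agree.

\begin{lemma}\label{lem:pairs}
Let $0<\delta\le1/2$. Every pair $(f,X)$ satisfies
\begin{align}
N\Delta&\ge p\sum_i d^{\,\pi^j(i)-i}\,e_{ij}\qquad\text{for each }j\ge1,\label{eq:A}\\
N\Delta&\ge p\,(1-H_b(\delta))\sum_{j\ge1}pd^{j-1}\,\#\{i:e_{ij}<\delta\}.\label{eq:B}
\end{align}
Consequently there are $\theta_1,\theta_2,\ldots\in[0,1]$ such that
\begin{align}
g&\ge\delta(1-\theta_j)\,d^{\,jK/(1-\theta_j)}\qquad\text{whenever }\theta_j<1,\label{eq:a}\\
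g&\ge(1-H_b(\delta))\sum_{j\ge1}pd^{j-1}\theta_j .\label{eq:b}
\end{align}
\end{lemma}

\begin{IEEEproof}
Use~\eqref{eq:window} with $n=1$, revealing in the term for $B_t$ all survivors except $s_t$. Given this information, $F$ and $X=x$, the position $s_t$ is uniform on the set $A$ of positions in $(s_{t-1},s_{t+1})$ with label $F_t$. Let $\alpha\le1/2$ be the frequency of the rarer bit of $x$ on $A$. The conditional entropy of $B_t$ is $H_b(\alpha)\ge2\alpha$.

Each position lies in at most two pairs $(i,\pi^j(i))$, so at most $2\alpha|A|$ such pairs inside $A$ have different bits. Thus the entropy is at least the conditional probability that $\pi^j(s_t)<s_{t+1}$ and $x_{s_t}\ne x_{\pi^j(s_t)}$. The probability that $i$ survives and all of $(i,\pi^j(i)]$ is deleted is $pd^{\pi^j(i)-i}$. Averaging and summing over $t$ gives~\eqref{eq:A}.

Next expand $H(B|S)$ by the chain rule. Each surviving position $i'$ contributes at most one bit. If $i'=\pi^j(i)$, then with probability $pd^{j-1}$ the position $i$ is the last survivor before $i'$ with the same label. These events are disjoint for different $j$. On such an event the contribution of $i'$ is at most $H(X_{i'}|X_i)\le H_b(e_{ij})$. Now~\eqref{eq:erasure} gives~\eqref{eq:B}.

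Finally, take a maximizing pair for each $N$. Pass to a subsequence on which $\#\{i:e_{ij}<\delta\}/N$ tends to a limit $\theta_j$ for every $j$. Then~\eqref{eq:b} follows from~\eqref{eq:B}. For~\eqref{eq:a}, keep in~\eqref{eq:A} only the $(1-\theta_j+o(1))N$ terms with $e_{ij}\ge\delta$, and use Jensen's inequality and~\eqref{eq:return}.
\end{IEEEproof}

The next lemma shows that a nearly periodic schedule cannot locate a burst of $K$ deletions.

\begin{lemma}\label{lem:slips}
Suppose that for arbitrarily large $N$ there are pairs $(f,X)$ with $\Delta\le G$ and $\#\{i:f_i\ne f_{i+K}\}\le(\beta+o(1))N$. Then for all integers $n,r\ge1$,
\[
G\ge pd^K(1-d^K)^{n+1}\left[\left(1-n\beta-\frac2r-2(d+G)\right)\log(n+1)-\log(2r)\right].
\]
\end{lemma}

\begin{IEEEproof}
Write the number of deletions after $s_u$ as $Kq_u+\rho_u$, with $0\le\rho_u<K$. If the deletion process is continued beyond $N$, all these variables are independent and $P(q_u=k)=(1-d^K)d^{Kk}$.

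Let $\mathcal E_t$ be the event that $t+n+1\le M$ and $q_t+\dots+q_{t+n}=1$. The side information $T_t$ states whether $\mathcal E_t$ occurs. If it does not, $T_t$ reveals $S$. If it does, $T_t$ reveals $\rho_t,\dots,\rho_{t+n}$ and all survivors other than $s_{t+1},\dots,s_{t+n}$. In the latter case
\[
s_{t+u}=\sigma_u+K\cdot\mathbf 1\{u>J\},\qquad \sigma_u=s_t+u+\rho_t+\dots+\rho_{t+u-1}\qquad(1\le u\le n),
\]
where $J$ is defined by $q_{t+J}=1$. Given $T_t$, the $\sigma_u$ are known, and $J$ is uniform on $\{0,\dots,n\}$ and independent of $X$.

Call $T_t$ \emph{regular} if $f_{\sigma_u}=f_{\sigma_u+K}$ for all $u$. Then $F$ is determined by $T_t$. Put $Z_i=X_i\oplus X_{i+K}$. Two values $J_1<J_2$ of $J$ produce the same received bits exactly when $Z_{\sigma_u}=0$ for $J_1<u\le J_2$. Let $\mathcal V$ be the event that $Z$ vanishes on $\{\sigma_{J+1},\dots,\sigma_{J+r}\}$ or on $\{\sigma_{J-r+1},\dots,\sigma_J\}$, where a set counts only if all its indices lie in $[n]$. Outside $\mathcal V$, fewer than $2r$ values produce the same bits as $J$. So for every value of $T_t$ in $\mathcal E_t$, the conditional entropy in~\eqref{eq:window} is at least
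\begin{equation}\label{eq:local}
\left(1-\mathbf 1\{T_t\text{ is not regular}\}-P(\mathcal V|T_t)\right)\log(n+1)-\log(2r).
\end{equation}

We sum over $t$ by summing over $a=s_t$, keeping only $1\le a\le N-(n+2)K$. For each such $a$, the probability that $a$ survives and the corresponding event $\mathcal E_t$ occurs is $p(n+1)d^K(1-d^K)^{n+1}$. The conditional law of $(\rho_t,\dots,\rho_{t+n},J)$ does not depend on $a$. Fix these variables and let $a$ vary. At most $n(\beta+o(1))N$ values of $a$ are not regular. Also, for any set $A$ of $r$ integers (see Appendix~\ref{app:zero}),
\begin{equation}\label{eq:zero}
\sum_{a:\,a+A\subseteq[N-K]}P(Z\text{ vanishes on }a+A)\le N\left(\frac1r+d+G\right).
\end{equation}
So the probabilities of $\mathcal V$ sum to at most twice this amount. Insert these bounds in~\eqref{eq:local} and~\eqref{eq:window}, and let $N\to\infty$. We obtain the claim with an extra factor $(n+1)/n$. This factor can be dropped, since the claim is trivial when the bracket is negative.
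\end{IEEEproof}

We now turn to achievability. A pair of positions $(a,a')$ is \emph{matched} if $a<a'$ and $f_a=f_{a'}$. Its \emph{offset} is $a'-a$. A \emph{ladder} of length $\ell\ge1$ is a sequence of matched pairs $(a_1,a_1'),\dots,(a_\ell,a'_\ell)$ that increases strictly in both coordinates. Its \emph{weight} is $p^\ell d^{\,a'_\ell-a_1+1-\ell}$. This is the probability that the survivors in $[a_1,a'_\ell]$ form a prescribed set of size $\ell$.

Let $z=\sqrt d$, $\omega_u=a'_u-a_u$, $j_u=a_{u+1}-a_u-1$ and $j'_u=a'_{u+1}-a'_u-1$. The exponent of $d$ in the weight equals both $\omega_\ell+\sum_u j_u$ and $\omega_1+\sum_u j'_u$. So the weight is
\begin{equation}\label{eq:weight}
p^\ell z^{\omega_1+\omega_\ell}\prod_{u<\ell}z^{j_u+j'_u}.
\end{equation}
Let $w$ be the total weight of all ladders in $f$. Let $w_1$, $w_<$ and $w_\ge$ be the total weights of those with $\ell=1$, with $\omega_\ell<K$ and with $\omega_\ell\ge K$, respectively.

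\begin{lemma}\label{lem:ladder}
For every schedule and every $0<\gamma\le1$,
\[
H(S|F)\ln2\le Nd^K\ln(1/\gamma)+w_1+w_<+\gamma w_\ge .
\]
In particular, $H(S|F)\le3w$.
\end{lemma}

\begin{IEEEproof}
Condition on $F$ and reveal $s_M,s_{M-1},\dots,s_1$ in this order. Let $A$ be the support of $s_t$ given $F$ and the later survivors. For $a\in A$, put $\gamma_a=\gamma$ if $a\ne\max A$ and $s_{t+1}-a>K$, and put $\gamma_a=1$ otherwise. Compare the law of $s_t$ with the law proportional to $\gamma_a$, and use $\ln(1+x)\le x$. The conditional entropy of $s_t$ in nats is then at most $\E\ln(1/\gamma_{s_t})+\sum_{a\ne\max A}\gamma_a$. This is at most the conditional expectation of
\[
\ln\frac1{\gamma_{s_t}}+\#\{a\in A:a>s_t\}+\sum_{a\in A,\ a<s_t}\gamma_a .
\]
We sum each of the three terms over $t$ and take expectations.

The first term vanishes unless $s_t$ is followed by $K$ deletions, so it contributes at most $Nd^K\ln(1/\gamma)$. If $a\in A$ and $a>s_t$, then $(s_t,a)$ is a ladder of length one and $S\cap[s_t,a]=\{s_t\}$. So the second term contributes at most $w_1$.

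Let $a\in A$ with $a<s_t$. Choose positions $\tilde s_1<\dots<\tilde s_t=a$ with labels $F_1,\dots,F_t$, and put $\tilde s_0=0$. Let $v\ge1$ be the least index such that $\tilde s_u<s_u$ for all $v\le u\le t$. Then $(\tilde s_u,s_u)_{v\le u\le t}$ is a ladder. Since $s_{v-1}\le\tilde s_{v-1}<\tilde s_v$, the survivors in $[\tilde s_v,s_t]$ are exactly the second coordinates of this ladder. For a given ladder, that event has probability equal to its weight. Different pairs $(t,a)$ give different ladders, because the last pair is $(a,s_t)$. If its offset is at least $K$, then $\gamma_a=\gamma$. So the third term contributes at most $w_<+\gamma w_\ge$.

The last assertion follows from $\gamma=1$, since $2/\ln2<3$.
\end{IEEEproof}

To construct schedules, keep the $K$ labels in a queue. At time $i$, draw a rank $R_i$, independently of the past. Let $f_i$ be the label at place $R_i$ from the front, and move that label to the back. A label advances by at most one place per step, so
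\begin{equation}\label{eq:queue}
a'-a\ge K+1-R_{a'}\qquad\text{for every matched pair }(a,a').
\end{equation}
The choice $R_i\equiv1$ gives the cyclic schedule.

\begin{lemma}\label{lem:uniform}
If $K\ge8/p$, then for every $N$ there is a schedule in which all offsets exceed $K-8/p$ and
\[
H(S|F)\le3Np\,d^{K-8/p}.
\]
Consequently $g\le3d^{K-8/p}$ for all $K$ and $d$.
\end{lemma}

\begin{IEEEproof}
Let $R_i$ be uniform on $[b]$, where $b=\lceil8/p\rceil\le K$. By~\eqref{eq:queue}, all offsets are at least $m=K+1-b>K-8/p$. Given the earlier ranks, any particular label is chosen with probability at most $1/b$. So a given sequence of $\ell$ pairs is a ladder with probability at most $b^{-\ell}$. Such a sequence is determined by $a_1$, $\omega_1$ and the $j_u,j'_u$. By~\eqref{eq:weight},
\[
\E w\le N\sum_{\ell\ge1}\left(\frac pb\right)^{\ell}\frac{z^{2m}}{(1-z)^{2\ell-1}}
=Nd^m(1-z)\sum_{\ell\ge1}\left(\frac{p}{b(1-z)^2}\right)^{\ell}\le Npd^m,
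\]
where we used $p/2\le1-z\le p$. Some schedule has $w\le Npd^m$, and Lemma~\ref{lem:ladder} applies to it. The bound on $g$ follows from~\eqref{eq:ach}. If $K<8/p$, that bound is trivial because $g\le1$.
\end{IEEEproof}

The factor $d^{-8/p}$ is bounded when $d$ is bounded away from zero. For small $d$ we use much less randomness.

\begin{lemma}\label{lem:swaps}
If $d\le2^{-8}$, then for all $K$ and $N$ there is a schedule with $H(S|F)\le Nd^K(L+45)$.
\end{lemma}

\begin{IEEEproof}
For $K=1$, use $H(S)=NH_b(d)\le Nd(L+\log e)$. Let $K\ge2$. Take $R_i=2$, which we call a \emph{swap}, with probability $\eta=7d$, and take $R_i=1$ otherwise. Continue the schedule beyond $N$; this only adds ladders. By~\eqref{eq:queue}, a matched pair $(a,a')$ has offset at least $K-1$, and equality requires a swap at $a'$. Hence
\[
\E w_1\le N(\eta d^{K-1}+d^K)=8Nd^K .
\]

Call a matched pair $(a,a')$ \emph{tight} if its offset is $K-1$. Otherwise call it \emph{free} if the label $f_{a+1}$ is at the front of the queue after time $a'$, and \emph{blocked} if it is not. Define
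\[
(\psi,V)=\begin{cases}(1/z,\ 2/z)&\text{for a tight pair},\\(d,\ 8)&\text{for a free pair},\\(d,\ 4)&\text{for a blocked pair},\end{cases}
\]
and put $V=0$ for pairs that are not matched. These values are determined by $R_1,\dots,R_{a'}$. Every matched pair satisfies (see Appendix~\ref{app:drift})
\begin{equation}\label{eq:drift}
\psi(a,a')+\sum_{j,j'\ge0}z^{j+j'}\,\E\!\left[V(a+1+j,\,a'+1+j')\,\middle|\,R_1,\dots,R_{a'}\right]\le V(a,a').
\end{equation}

Consider the sum of $\psi(a_\ell,a'_\ell)\prod_{u<\ell}z^{j_u+j'_u}$ over the ladders that start at $(a,a')$ and have length at most $k$. By~\eqref{eq:drift} and induction on $k$, its expectation given $R_1,\dots,R_{a'}$ is at most $V(a,a')$. By monotone convergence this also holds with no bound on the length.

By~\eqref{eq:weight}, a ladder contributes to $w_<+dw_\ge$ at most $z^{K+\omega_1}$ times its term in this sum. Therefore
\[
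\E(w_<+dw_\ge)\le z^K\sum_{a\le N}\sum_{a'>a}z^{a'-a}\,\E V(a,a')
\le Nz^K\left(z^{K-1}\frac{2\eta}{z}+\frac{8z^K}{1-z}\right)\le23Nd^K .
\]
Lemma~\ref{lem:ladder} with $\gamma=d$ completes the proof, since $31/\ln2<45$.
\end{IEEEproof}

\begin{lemma}\label{lem:repeat}
There is an absolute constant $K_0$ such that, if $K\ge K_0$ and $\lambda=pK/\ln K\le1$, then
\[
g\le\frac{\ln K}{K}\Phi(\lambda)+O(1/K).
\]
\end{lemma}

\begin{IEEEproof}
Put $\mu=1/\lambda$ and $\xi=\mu p=(\ln K)/K$. Let $r=(r_1,\dots,r_{N_*})$ have i.i.d.\ entries in $\{\lfloor\mu\rfloor,\lfloor\mu\rfloor+1\}$ with mean $\mu$. Since $\binom{k}{2}=\sum_{j\ge1}(k-j)^+$, and each summand is affine between consecutive integers,
\[
\E\binom{r_1}{2}=\sum_{j\ge1}(\mu-j)^+=\mu^2\Phi(\lambda).
\]
Let $d_*=\E d^{r_1}$ and $p_*=1-d_*$. From $kp-\binom k2p^2\le1-d^k\le kp$ we get
\[
\xi(1-\xi\Phi(\lambda))\le p_*\le\xi,\qquad d_*^K\le e^{-K\xi+K\xi^2/2}=O(1/K).
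\]
For large $K$ we have $K>8/p_*$ and $d_*\ge1/2$. With $m=K-8/p_*$, it follows that $d_*^m=O(1/K)$.

Take the schedule of length $N_*$ given by Lemma~\ref{lem:uniform} for the deletion probability $d_*$, and uniform bits $U$ independent of $r$. Call these the base symbols. Send the $i$-th base symbol, both label and bit, $r_i$ times in a row. After averaging over $r$, each base symbol has a surviving copy independently with probability $p_*$. Let $Y_*$ list these base symbols once each. By~\eqref{eq:ach} and Lemma~\ref{lem:uniform},
\[
I(U;Y_*)\ge N_*p_*(1-O(1/K)).
\]

Define $D\in\{0,1\}^M$ by setting $D_t=1$ if the received symbols $t$ and $t+1$ have the same label but come from different base symbols. Then $(Y,D)$ determines $Y_*$. The $k$-th next occurrence of a base label is at distance at least $km$, so
\[
\E\sum_tD_t\le N_*p_*\sum_{k\ge1}p_*d_*^{km-1}=O(N_*\xi^2/K).
\]
Since $\E M=N_*\xi$, concavity of $H_b$ gives $H(D|M)\le N_*\xi H_b(O(\xi/K))=O(N_*\xi/K)$. As $U$ and $r$ are independent,
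\[
I(U;Y|r)\ge I(U;Y)\ge I(U;Y_*)-H(D|M)\ge N_*\xi\left(1-\xi\Phi(\lambda)-O(1/K)\right).
\]
The transmitted length $N=\sum_ir_i$ satisfies $\E[pN]=N_*\xi$. So some fixed value of $r$, and hence some fixed schedule of length $N\ge N_*$, has $I(X;Y)\ge pN(1-\xi\Phi(\lambda)-O(1/K))$. Let $N_*\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:small}}

The upper bound follows from Lemma~\ref{lem:swaps} and~\eqref{eq:ach}. For the lower bound, let $d$ be small and write $G=G_K(d)$. We may assume $G\le d^KL$. Take a maximizing pair $(f,X)$ for each $N$. We first show that $f$ is nearly periodic.

Let $k_i=\pi(i)-i$ and $W=\sum_i(K-k_i)^+$. Since $1-H_b(1/4)>1/6$, inequality~\eqref{eq:B} shows that at most $6NG/p^2$ positions have $e_{i1}<1/4$. For the other positions we use $(K-k)^+\le d^{k+1-K}$, which holds for $d\le1/2$, together with~\eqref{eq:A}. This gives
\[
\frac WN\le\frac{6(K-1)G}{p^2}+\frac{4d^{1-K}G}{p}=O(dL),
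\]
where we also used $(K-1)d^{K-1}\le1$. By~\eqref{eq:return}, $\sum_i(k_i-K)\le K^2$, so $\sum_i|k_i-K|\le2W+K^2$. Hence at most $2W+K^2+K$ positions have $f_i\ne f_{i+K}$, and Lemma~\ref{lem:slips} applies with $\beta=O(dL)$.

Choose $n=\lceil1/(dL^2)\rceil$ and $r=\lceil L\rceil$. Each of $n\beta$, $1/r$, $d+G$ and $(n+1)d^K$ is $O(1/L)$, and $\log(n+1)\ge L-2\log L$. The lemma gives $G\ge d^K(L-3\log L-O(1))$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:large}}

Let $\lambda=pK/\ln K$. If $\lambda\ge1$, then $\Phi(\lambda)=0$ and $d^K\le1/K$. For $d>2^{-8}$, Lemma~\ref{lem:uniform} gives $g=O(d^K)=O(1/K)$. For $d\le2^{-8}$, Lemma~\ref{lem:swaps} gives $g=O(d^{K-1})=O(1/K)$.

Now let $\lambda<1$. Lemma~\ref{lem:repeat} gives the upper bound, and in particular $g\le(\ln K)/K$ for large $K$. Put $\varepsilon=\ln\ln K/\ln K$ and apply Lemma~\ref{lem:pairs} with $\delta=(\ln K)^{-2}$. If $1-\theta_j\ge1/\ln K$, then~\eqref{eq:a} gives $d^{jK/(1-\theta_j)}\le(\ln K)^4/K$, that is,
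\[
1-\theta_j\le\frac{jK\ln(1/d)}{\ln K-4\ln\ln K}=j\lambda(1+O(\varepsilon)).
\]
Thus in all cases $\theta_j\ge1-j\lambda-O(\varepsilon)$ for $j\le1/\lambda$. For these $j$ we also have $d^{j-1}\ge1-jp\ge1-(\ln K)/K$. Since $H_b(\delta)=O(\varepsilon)$, inequality~\eqref{eq:b} gives
\[
g\ge(1-O(\varepsilon))\,p\sum_{j\le1/\lambda}\left(1-j\lambda-O(\varepsilon)\right)=\frac{\ln K}{K}\left(\Phi(\lambda)-O(\varepsilon)\right).
\]
This proves the theorem.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:order}}

Fix an absolute constant $d_1\le\min\{d_0,1/2\}$ so small that Theorem~\ref{thm:small} gives $G_K(d)\asymp d^KL$ for $d\le d_1$. In that range $Kd^K\le1$, so $\ln(1+Kd^K)\asymp Kd^K$ and the claim follows.

Let $d>d_1$, and put $\kappa=K\ln(1/d)$ and $\nu=\ln(1+Kd^K)$. Then $\kappa\asymp Kp$ and $\log(2/d)\asymp1$. We must show that $Kg\asymp\nu$.

\emph{Upper bound.} If $Kd^K\le1$ or $K<K_0$, then $\nu\asymp Kd^K$, and Lemma~\ref{lem:uniform} gives $Kg=O(\nu)$. Otherwise $Kp\le\kappa<\ln K$, and $\kappa-Kp=O(Kp^2)=O(1)$. By Lemma~\ref{lem:repeat} and $\Phi(\lambda)\le1-\lambda$,
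\[
Kg\le\ln K-Kp+O(1)=\ln(Kd^K)+O(1)=O(\nu).
\]

\emph{Lower bound.} Apply Lemma~\ref{lem:pairs} with $\delta=1/4$. Inequalities~\eqref{eq:a} and~\eqref{eq:b} together force $g>0$. We may assume $Kg\le\nu/16$. Since $\nu\le\ln(1+K)\le\sqrt K$,
\[
\Lambda:=\ln\frac1{8g}\ge\ln(2\sqrt K)\ge\frac\nu2 .
\]
If $\theta_j\le1/2$, then~\eqref{eq:a} gives $\Lambda\le j\kappa/(1-\theta_j)$. Hence for every $j$,
\[
\theta_j\ge\min\{1/2,\ 1-j\kappa/\Lambda\}.
\]

Suppose first that $\kappa\le\Lambda/2$. Then $\theta_j\ge1/2$ for all $j\le j_0=\lfloor\Lambda/(2\kappa)\rfloor$, and $j_0\ge\Lambda/(4\kappa)$. By~\eqref{eq:b},
\[
g\ge\frac{1-d^{j_0}}{12}\ge\frac{1-e^{-\nu/(8K)}}{12}\ge\frac{\nu}{192K}.
\]

Suppose next that $\kappa>\Lambda/2$. The term $j=1$ of~\eqref{eq:b} gives
\[
Kg\ge\frac{Kp}{6\Lambda}(\Lambda-\kappa)^+\ge c\,(\Lambda-\kappa)
\]
for an absolute constant $c>0$. Therefore
\[
1+Kd^K=1+8Kg\,e^{\Lambda-\kappa}\le(1+8Kg)\,e^{Kg/c},
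\]
and so $\nu\le(8+1/c)Kg$.\hfill$\Box$

\section{Some Implications}\label{sec:impl}

We first compare the best schedule with ordinary sequence numbers. Let $G_K^{\rm cyc}(d)$ be the gap defined as in~\eqref{eq:cap}, with the schedule fixed to $f_i\equiv i\pmod K$ and the bits still optimized. A shift of this schedule only renames the labels, so subadditivity continues to hold.

\begin{corollary}\label{cor:cyc}
As $d\to0$, uniformly in $K$,
\[
G_K^{\rm cyc}(d)=Kd^K\left(L+O(\log L)\right)=(1+o(1))\,K\,G_K(d).
\]
\end{corollary}

\begin{IEEEproof}
In the notation of Lemma~\ref{lem:slips}, $F$ determines the residues $\rho_0,\dots,\rho_{M-1}$. Describing each quotient $q_u$ by its geometric law costs $-\log(1-d^K)+KLq_u$ bits. The expected sum of the quotients is at most $(Np+1)d^K/(1-d^K)$. By~\eqref{eq:ach},
\[
G_K^{\rm cyc}(d)\le\frac{pH_b(d^K)}{1-d^K}\le d^K(KL+\log e).
\]
In particular $G_K^{\rm cyc}(d)=O(dL)$. Lemma~\ref{lem:slips} with $\beta=0$, $n=\lceil d^{-K}/L\rceil$ and $r=\lceil L\rceil$ now gives $G_K^{\rm cyc}(d)\ge d^K(KL-O(K+\log L))$. The second equality follows from Theorem~\ref{thm:small}.
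\end{IEEEproof}

Independent uniform labels, which model a pseudo-random watermark, are much worse. In such a schedule a fraction $1/K+o(1)$ of the positions satisfy $\pi(i)=i+1$. By~\eqref{eq:A} and~\eqref{eq:B} with $\delta=1/4$, the number of these positions is at most $4N\Delta/(pd)+6N\Delta/p^2$. So every distribution of the bits has
\[
\Delta\ge\frac{p^2d}{6K}-o(1).
\]
For fixed $d$, the gap of random labels is thus at least of order $1/K$, whereas Theorem~\ref{thm:order} shows that the optimal gap has order $d^K$.

Next consider the term $I_F$ of~\cite{rd13}. Lemma~1 of that paper shows that the $K$ subchannel outputs, without $F$, convey at most $NC_2(d)+2K\log(N+1)$ bits. So $I_F/N$ can be as large as $p-C_2(d)-G_K(d)-o(1)$ even though the labels carry no data. For $d\ge0.65$, Theorem~\ref{thm:large} and the bound of~\cite{soysal} give $C^{(K)}(d)/C_2(d)\ge4-O((\ln K)/K)$ as $K\to\infty$, uniformly in $d$.

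Lemmas~\ref{lem:uniform} and~\ref{lem:swaps} do not involve the bits. With uniform payloads from any alphabet of size $q$, the argument for~\eqref{eq:ach} gives $I(X;Y)\ge Np\log q-H(S|F)$. So when $K\ge8/p$ or $d\le2^{-8}$, the same schedules give the same upper bounds on the gap for packets of any size.

Finally, $H(F)=NH_b(d)-H(S|F)$. Combining this with~\eqref{eq:ach}, Lemma~\ref{lem:swaps} and Theorem~\ref{thm:small} gives the largest entropy that a deletion channel can produce from one fixed $K$-ary word. As $d\to0$,
\[
\lim_{N\to\infty}\frac1N\max_{f\in[K]^N}H(F)=H_b(d)-d^K\left(L+O(\log L)\right),
\]
where the limit exists by subadditivity.

\section{Conclusions}\label{sec:concl}

We have determined, up to absolute constant factors and for all $K$ and $d$, how closely $K$ known labels can make a binary deletion channel imitate an erasure channel. We have also found the leading constant as $d\to0$, and for large $K$ when $1-d$ is at most a fixed fraction less than one of $(\ln K)/K$. For $K\ge2$ and small $d$, cyclic sequence numbers are not optimal, and rare swaps reduce their gap asymptotically by a factor $K$. The constants in Theorem~\ref{thm:order} have not been optimized, and our schedules are obtained by random choice. Since the labels are not charged against the rate, the results measure their value for synchronization. We do not claim new bounds on $C_{2K}(d)$ itself.

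\appendices

\section{Proof of Inequality~\eqref{eq:zero}}\label{app:zero}

We use the chain-rule argument behind Shearer's inequality. Let $\zeta_i=1-H(Z_i|Z_1,\dots,Z_{i-1})\ge0$. The word $X$ is determined by $Z$ and its first $K$ bits, and $H(X)\ge I(X;Y)\ge N(p-G)$. Hence
\[
\sum_i\zeta_i=N-K-H(Z)\le N-H(X)\le N(d+G).
\]
Let $P_a$ be the probability that $Z$ vanishes on $a+A$. Then
\[
r-\sum_{i\in a+A}\zeta_i\le H\!\left((Z_i)_{i\in a+A}\right)\le1+r(1-P_a).
\]
Thus $rP_a\le1+\sum_{i\in a+A}\zeta_i$. Each $i$ belongs to at most $r$ translates of $A$, so summing over $a$ gives~\eqref{eq:zero}.

\section{Proof of Inequality~\eqref{eq:drift}}\label{app:drift}

Recall that $K\ge2$, $z\le1/16$ and $\eta=7z^2$. Denote the conditional expectation in~\eqref{eq:drift} by $V_{jj'}$. If the new pair has offset $K-1$, it is matched only if there is a swap at its second position, so $V_{jj'}\le2\eta/z=14z\le1$. In all other cases $V_{jj'}\le8$.

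The terms with $j+j'\ge2$ therefore sum to at most $8\sum_{k\ge2}(k+1)z^k\le32d$. All the terms other than $V_{00}$ sum to at most $16z+32d\le2$. There are four cases.

\emph{The pair is tight.} The pair $(a+1,a'+1)$ also has offset $K-1$, so $V_{00}\le1$. The left side of~\eqref{eq:drift} is at most $1/z+3\le2/z$.

\emph{The pair is blocked.} The pair $(a+1,a'+1)$ is matched only if there is a swap at $a'+1$, so $V_{00}\le8\eta$. The left side is at most $d+56d+2\le4$.

In the remaining cases the pair is free. Then $a+2\le a'$, so $f_{a+2}$ is already determined.

\emph{The pair is free and $f_{a+2}=f_{a+1}$.} If $(a+1,a'+1)$ is matched, then the label $f_{a+2}=f_{a'+1}$ is at the back of the queue after time $a'+1$. That pair is therefore blocked, and $V_{00}\le4$. The left side is at most $d+4+2\le8$.

\emph{The pair is free and $f_{a+2}\ne f_{a+1}$.} The label $f_{a+1}$ is at the front of the queue. We bound the first three terms separately.
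\begin{itemize}
\item The pair $(a+1,a'+1)$ is matched only if there is no swap at $a'+1$. So $V_{00}\le8(1-\eta)$.
\item The pair $(a+1,a'+2)$ is not tight, and it is matched only if there is a swap at $a'+1$ or $a'+2$. So $zV_{01}\le16\eta z\le\eta$.
\item The pair $(a+2,a'+1)$ is matched only if there is a swap at $a'+1$. Since $V\le2/z$ always, $zV_{10}\le2\eta$.
\end{itemize}
The left side is at most $d+8(1-\eta)+3\eta+32d=8-2d\le8$.

\end{document}
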